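\documentclass[onecolumn]{IEEEtran}
\usepackage{amssymb,amsmath,amsthm,cite}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{theorem}[lemma]{Theorem}
\DeclareMathOperator{\tr}{tr}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\Ra}{\widetilde{R}_\alpha}
\newcommand{\Ea}{\widetilde{E}_\alpha}
\newcommand{\Da}{\widetilde{D}_\alpha}
\newcommand{\Qa}{\widetilde{Q}_\alpha}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\proj}[1]{|#1\rangle\langle #1|}
\newcommand{\kket}[1]{|#1\rangle\!\rangle}
\newcommand{\pproj}[1]{|#1\rangle\!\rangle\langle\!\langle #1|}

\begin{document}
\title{The Rains Information is Not Subadditive:\\
A Worst-Case Excess of $(\tfrac12+o(1))\log n$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

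\begin{abstract}
The strong converse of Tomamichel, Wilde and Winter rests on weak subadditivity: the R\'enyi Rains information of $n$ copies of a channel exceeds $n$ times its single-copy value by at most $\frac{\alpha|A|^2}{\alpha-1}\log n$. We determine, to leading order, how far this can be improved as a bound on all finite-dimensional channels. For every order $\alpha\in[1,\infty)$ and every $n$ we construct a channel, depending on $\alpha$ and $n$, whose excess is at least $\frac12\log n-\log\alpha-O(1)$. Its input dimension is six and its output dimension is $O(\sqrt n)$. Conversely, the excess of any $n$ channels, identical or not, is at most $\frac12\log n+\log\log n+O(1)$, uniformly in the dimensions and in $\alpha\ge1$. Both results also hold for the relative entropy of entanglement of a channel. Whether one fixed channel can have unbounded excess is left open.
\end{abstract}

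\section{Introduction}

The \emph{Rains information} of a quantum channel $\cN_{A\to B}$ measures the entanglement that one use of the channel can create. It was introduced in \cite{TWW}, building on \cite{R01,ADVW}, together with its R\'enyi version
\begin{equation}
\Ra(\cN):=\sup_{\phi_{RA}}\ \inf_{\tau\in\mathrm{PPT}'}\Da\big(\cN(\phi_{RA})\big\|\tau_{RB}\big),
\qquad \mathrm{PPT}':=\{\tau\ge0:\|T_B(\tau)\|_1\le1\}.
\end{equation}
Here $T_B$ is the partial transpose and $\Da$ is the sandwiched R\'enyi divergence. The Rains information $R(\cN)$ is the case $\alpha=1$. Minimizing over separable states instead gives the \emph{R\'enyi relative entropy of entanglement} $\Ea(\cN)\ge\Ra(\cN)$.

The one-shot converse of \cite{TWW} bounds the fidelity of a code for $n$ channel uses in terms of $\Ra(\cN^{\otimes n})$. A single-letter bound then follows from \emph{weak subadditivity} \cite[Theorem~6]{TWW}:
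\begin{equation}\label{eq:tww}
\Ra(\cN^{\otimes n})-n\Ra(\cN)\le\frac{\alpha|A|^2}{\alpha-1}\log n\qquad(\alpha>1).
\end{equation}
The analogous inequality for $\Ea$ underlies the strong converse for private communication in \cite{WTB}. We call the left side of \eqref{eq:tww} the \emph{excess}.

The right side comes from a de Finetti reduction. It grows with the dimension, diverges as $\alpha\to1$, and needs the channels to be identical. One might therefore suspect that it is an artifact of the proof, and that the Rains information is simply subadditive. We show that these three defects can be removed, but that the logarithm cannot.

\subsection{Overview of Results and Outline}

Throughout, logarithms are natural, all systems are finite-dimensional, and $C$ denotes an absolute constant whose value may change between occurrences.

Our main result is a lower bound (Theorem~\ref{thm:lower} in Section~\ref{sec:lower}). For each $\alpha\in[1,\infty)$ and each $n$ there is an explicit channel with $|A|=6$ and $|B|=12\lceil\sqrt n\rceil$ such that
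\begin{equation}\label{eq:intro-lower}
\Ra(\cN^{\otimes n})\ge n\Ra(\cN)+\tfrac12\log n-\log\alpha-C .
\end{equation}
We match it with a dimension-free upper bound (Theorem~\ref{thm:upper} in Section~\ref{sec:upper}). For all $\alpha\in[1,\infty)$, $n\ge2$ and channels $\cN_1,\dots,\cN_n$,
\begin{equation}\label{eq:intro-upper}
\Ra(\cN_1\otimes\dots\otimes\cN_n)\le\sum_{i=1}^n\Ra(\cN_i)+\tfrac12\log n+\log\log n+C .
\end{equation}
Both inequalities hold for $\Ea$ as well. For every fixed $\alpha$, the worst-case excess is thus $(\frac12+o(1))\log n$, whether the input dimension is six or unrestricted.

The mechanism behind \eqref{eq:intro-lower} is as follows. If $P\ge0$ and $\|T_B(P)\|_\infty\le1$, then the Rains relative entropy of a state is at least the expectation of $\log P$. It is larger if the state is a coherent superposition over a wide range of values of $\log P$, by about the logarithm of that range. One use of our channel superposes two values that differ by $\epsilon\approx n^{-1/2}$, which is worth only $O(\epsilon^2)$. An entangled input makes these differences add linearly, so that $n$ uses cover a range $n\epsilon\approx\sqrt n$.

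Section~\ref{sec:cons} draws two consequences. The multi-letter strong converse rate in \cite[Theorem~8]{TWW} can be smaller than the single-letter rate by an arbitrarily large amount. On the other hand, the fidelity bound for codes holds with no polynomial prefactor at all.

\subsection{Related Work}

The best previous general bound on the excess that we know of is $\frac{\alpha(|A|^2-1)}{\alpha-1}\log(n+1)$ \cite[Proposition~14.21]{KLW}. At $\alpha=1$, the proof of \cite[Corollary~7]{TWW} gives order $\sqrt n$, up to logarithmic and dimension-dependent factors. The max-Rains information, which corresponds to $\alpha=\infty$, is additive \cite{WFD,BW}. We know of no published example with positive excess. The strong converse for unassisted quantum communication has since been proved for all finite-dimensional channels by other methods \cite{CT,BT}.

Known failures of additivity for \emph{states} go in the opposite direction: two copies can be worth less than twice one copy \cite{VW,WD}. Beigi, Rubboli and Tomamichel characterize when regularization lowers the Rains bound \cite{BRT}. Pirandola exhibits this effect for the relative entropy of entanglement of amplitude damping outputs \cite{P26}. The relative entropy between two \emph{fixed} channels can be superadditive \cite{FFRS}. That gain is linear in $n$, which weak subadditivity rules out here.

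Our construction borrows three ideas. Mixing two branches to obtain invariance under partial transposition comes from \cite{HPHH}. Four projections summing to a scalar near $2$ come from \cite{KRS}. The gain from entangled inputs is the Heisenberg scaling of quantum metrology \cite{GLM}. Our proofs use complex interpolation in the manner of \cite{Beigi,SBT}. The use of matrix spectral factorization to interpolate factorization norms goes back at least to Kouba \cite{Kouba}. Approximate dilations that obey completely positive bounds appear in recent work on channel discrimination \cite{WY}.

\section{Preliminaries}

\subsection{States, Channels and Divergences}

\paragraph*{Divergences}
We always write $s:=1-1/\alpha$. For $\alpha>1$ and $\omega,\tau\ge0$, let
\begin{equation}
\Qa(\omega\|\tau):=\tr\big(\tau^{-s/2}\omega\tau^{-s/2}\big)^\alpha,\qquad
\Da(\omega\|\tau):=\frac{\log\Qa(\omega\|\tau)}{\alpha-1},
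\end{equation}
with the value $+\infty$ if the support of $\tau$ does not contain that of $\omega$. We use the following facts \cite{MDSFT,WWY,FL,Beigi}. The functional $\Qa$ obeys data processing and is nonincreasing in $\tau$. It is jointly convex and homogeneous, and hence jointly subadditive. For a state $\omega$, $\Da$ decreases to the relative entropy as $\alpha\downarrow1$.

Let $\mathsf F$ denote either $\mathrm{PPT}'$ or the set of separable operators of trace at most one. We write $\Ra(\omega)$ and $\Ea(\omega)$ for the corresponding infima of $\Da(\omega\|\tau)$ over $\tau\in\mathsf F$. Both sets are convex and contain the fully mixed state, so the infima may be restricted to $\tau>0$. For channels it suffices to consider pure inputs with $R\cong A$ \cite{TWW,WTB}.

\paragraph*{Channels}
For an operator $Z$ with domain $R$, put $\kket Z:=\sum_j\ket j_R\otimes Z\ket j$. A pure input has the form $\kket a$ with $\|a\|_2=1$, and its marginal on $A$ is $aa^\dagger$. The Choi operator of a map $\cM$ is $\cM(\pproj I)$. For $Z:R\to BE$, let $\widehat Z:E\to RB$ be the matrix with the same entries, so that $\widehat Z\widehat Z^\dagger=\tr_E\pproj Z$. We write $\cM\le_{\rm cp}\cM'$ if $\cM'-\cM$ is completely positive.

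\subsection{Analytic Functions on the Strip}

The \emph{strip} is $\{0<\operatorname{Re}z<1\}$. The harmonic measure $\mu_z$ of $z=x+iy$ has density
\begin{equation}
p_j(z,t)=\frac{\sin\pi x}{2\big(\cosh\pi(t-y)-(-1)^j\cos\pi x\big)}
\end{equation}
at the boundary point $j+it$, for $j\in\{0,1\}$. The two lines have masses $1-x$ and $x$. A bounded analytic matrix function $f$ on the strip has boundary values almost everywhere, and
\begin{gather}
f(z)=\int f\,d\mu_z,\qquad \log\|f(z)\|_2\le\int\log\|f\|_2\,d\mu_z,\label{eq:poisson}\\
\|f(s)\|_{2\alpha}\le\Big(\operatorname*{ess\,sup}_t\|f(it)\|_2\Big)^{1-s}\Big(\operatorname*{ess\,sup}_t\|f(1+it)\|_\infty\Big)^{s}.\label{eq:three}
\end{gather}
The last inequality is the three-lines theorem for Schatten norms (see \cite{Beigi,SBT}).

We also use the Wiener--Masani theorem \cite{WM}, transferred from the disc by a conformal map. \emph{Let $W$ be a measurable positive definite matrix function on the boundary of the strip, with $W$ and $W^{-1}$ bounded. Then $W=G^\dagger G$ almost everywhere, for some $G$ such that $G$ and $G^{-1}$ are bounded and analytic on the strip.}

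\section{The Rains Information is Not Subadditive}\label{sec:lower}

Since $\Ra\le\Ea$, the following theorem gives \eqref{eq:intro-lower} for both quantities.

\begin{theorem}\label{thm:lower}
For every $\alpha\in[1,\infty)$ and $n\in\mathbb N$ there is a channel $\cN$ with $|A|=6$ and $|B|=12\lceil\sqrt n\rceil$ such that
\begin{equation}
\Ra(\cN^{\otimes n})\ge n\Ea(\cN)+\tfrac12\log n-\log\alpha-C .
\end{equation}
\end{theorem}

We first define the channel. We then bound one use from above and $n$ uses from below.

\subsection{The Channel}

Let $k:=\lceil\sqrt n\rceil$ and
\begin{equation}
m_0:=2,\quad m_1:=2+\frac2k,\quad \bar m:=\sqrt{m_0m_1},\quad \epsilon:=\log\frac{m_1}{m_0}\in\Big[\frac{\log2}{k},\frac1k\Big].
\end{equation}
Take $A=\mathbb C^6$ and $B=\mathbb C^6\otimes\mathbb C^{2k}$. Split the input labels into $\cA_0=\{1,2\}$ and $\cA_1=\{3,4,5,6\}$. In this section $a$ ranges over $\cA_0$ and $b$ over $\cA_1$.

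\paragraph*{Projections}
Put $d_0:=2k$ and $d_1:=k+1$. We need real orthogonal projections $\Pi_c$ on $\mathbb C^{2k}$, of rank $d_x$ for $c\in\cA_x$, with
\begin{equation}\label{eq:frame}
\sum_{c\in\cA_x}\Pi_c=m_xI\qquad(x=0,1).
\end{equation}
Let $\Pi_1=\Pi_2=I$. Let $X$ be diagonal with the eigenvalues $2j/k$, $1\le j\le k$, each taken twice. Its eigenvalues below $2$ form $k-1$ pairs with sum $2$. The matrix $\operatorname{diag}(2\cos^2\vartheta,2\sin^2\vartheta)$ is the sum of the projections onto $(\cos\vartheta,\pm\sin\vartheta)$. Including the eigenspace of $2$ in both summands, we obtain $X=\Pi_3+\Pi_4$ with ranks $k+1$. Since $m_1I-X$ has the same spectrum as $X$, it decomposes likewise as $\Pi_5+\Pi_6$.

\paragraph*{Weights}
Define
\begin{equation}
\ell_x:=\int_0^{\log m_x}e^{-su}\,du,\qquad w_x:=\frac{\ell_{1-x}}{\ell_0+\ell_1},\qquad
\lambda:=\frac1{1-sw_x\ell_x},\qquad g_x:=\lambda w_xm_x^{-s}.
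\end{equation}
Note that $\lambda$ does not depend on $x$. From $s\ell_x=1-m_x^{-s}$ and $w_0+w_1=1$ we get
\begin{equation}\label{eq:weights}
g_xm_x^s=\lambda w_x,\qquad 1-g_x=\lambda(1-w_x),\qquad \bar m^s\sqrt{g_0g_1}=\sqrt{(1-g_0)(1-g_1)}.
\end{equation}
In particular $0<g_x<1$. Since $\ell_1-\ell_0\le2^{-s}\epsilon$, $\ell_0\ge2^{-s}\log2$ and $\epsilon\le\log 2$, we also have
\begin{equation}\label{eq:delta}
0\le\delta:=w_0-w_1\le\frac{\epsilon}{2\log2}\le\min\Big\{\frac12,\frac1k\Big\}.
\end{equation}
Put $r:=s^{-1}\log\lambda$, extended continuously to $s=0$.

\paragraph*{Kraus operators}
Let $\{\ket{v_{bj}}\}_{j=1}^{k+1}$ be an orthonormal basis of the range of $\Pi_b$. The channel $\cN$ has $2k$ \emph{direct} Kraus operators $G_i$ and $8(k+1)$ \emph{flip} Kraus operators $F_{abj}$:
\begin{align}
G_i&:=\sum_{x}\sqrt{\frac{g_x}{d_x}}\sum_{c\in\cA_x}\proj c\otimes\Pi_c\ket i,\\
F_{abj}&:=\frac1{\sqrt{k+1}}\Big(\frac{\sqrt{1-g_0}}2\ket b\bra a+\frac{\sqrt{1-g_1}}{\sqrt2}\ket a\bra b\Big)\otimes\ket{v_{bj}}.
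\end{align}
Let $I_x$ project onto the span of $\cA_x$. Then $\sum G_i^\dagger G_i=\sum_xg_xI_x$ and $\sum F_{abj}^\dagger F_{abj}=\sum_x(1-g_x)I_x$, so $\cN$ is trace preserving.

Below, $\ket{cc'}$ has $c$ in $R$ and $c'$ in the first factor of $B$. We put $W_x:=\sum_{c\in\cA_x}\ket{cc}\otimes\Pi_c$. By \eqref{eq:frame}, $W_x^\dagger W_x=m_xI$.

\subsection{One Channel Use}

\begin{proposition}\label{prop:one}
For $\alpha>1$ we have $\Ea(\cN)\le r+\epsilon^2/4$.
\end{proposition}

\begin{IEEEproof}
Write the Choi operator as $J^G+J^F$, according to the two types of Kraus operators. Put $u_x:=\bar m^{s-1}g_xm_x$ and
\begin{equation}
\ket{\xi_{ab}}:=\frac{\sqrt{u_0}}2\ket{aa}+\frac{\sqrt{u_1}}{\sqrt2}\ket{bb},\qquad
\ket{\zeta_{ab}}:=\frac{\sqrt{1-g_0}}2\ket{ab}+\frac{\sqrt{1-g_1}}{\sqrt2}\ket{ba}.
\end{equation}
Then $J^F=\frac1{k+1}\sum_{a,b}\proj{\zeta_{ab}}\otimes\Pi_b$. Define $J^+:=\frac1{k+1}\sum_{a,b}\proj{\xi_{ab}}\otimes\Pi_b$.

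By \eqref{eq:weights}, $u_0u_1=(1-g_0)(1-g_1)$. So the two-qubit operator $\proj{\xi_{ab}}+\proj{\zeta_{ab}}$ equals its partial transpose, and is therefore separable \cite{HHH}. It follows that $J^++J^F$ is separable.

Next we claim that
\begin{equation}\label{eq:dom}
J^+\ge\bar m^{s-1}J^G .
\end{equation}
View both sides as $2\times2$ block matrices with respect to $I_0,I_1$ on $R$. Their off-diagonal blocks agree, because $\bar m\sqrt{d_0d_1}=2\sqrt2(k+1)$. By \eqref{eq:frame}, their diagonal blocks are, respectively,
\begin{equation}
\frac{u_x}{d_x}\sum_{c\in\cA_x}\proj{cc}\otimes\Pi_c\qquad\text{and}\qquad\frac{u_x}{d_x}\cdot\frac{W_xW_x^\dagger}{m_x}.
\end{equation}
The projection $W_xW_x^\dagger/m_x$ lies below the projection in the first expression. This proves \eqref{eq:dom}.

The output for a pure input is $\omega=Z(J^G+J^F)Z^\dagger$, where $Z$ acts on $R$ and $\|Z\|_2=1$. Put $q_x:=\tr Z^\dagger ZI_x$, so that $q_0+q_1=1$. The operator $\sigma:=Z(J^++J^F)Z^\dagger$ is separable, and
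\begin{equation}
\tr\sigma=\sum_xq_x(u_x+1-g_x),\qquad \Qa(\omega\|\sigma)\le\sum_xq_x(g_x\bar m^s+1-g_x).
\end{equation}
The inequality uses \eqref{eq:dom}, joint subadditivity of $\Qa$, and $(1-s)(\alpha-1)=s$. Let $y_x:=\log(m_x/\bar m)=\pm\epsilon/2$. Comparing $\omega$ with $\sigma/\tr\sigma$ gives
\begin{align}
e^{s\Ea(\omega)}&\le\Qa(\omega\|\sigma)^{1-s}(\tr\sigma)^s\le(1-s)\Qa(\omega\|\sigma)+s\tr\sigma\\
&\le\sum_xq_x\Big[g_xm_x^s\big((1-s)e^{-sy_x}+se^{(1-s)y_x}\big)+1-g_x\Big]
\le\lambda\big(1+s\epsilon^2/4\big).
\end{align}
The last step uses $e^v\le1+v+v^2$ for $|v|\le1$, and $g_xm_x^s+1-g_x=\lambda$. Taking logarithms finishes the proof.
\end{IEEEproof}

\subsection{Many Channel Uses}

The next lemma quantifies the gain from a superposition of values of $\log P$.

\begin{lemma}\label{lem:clock}
Let $\alpha>1$, let $P,\tau>0$, and let $\psi$ be a nonzero vector. Put $u:=P^{s/2}\psi/\|P^{s/2}\psi\|$. Suppose that a measurement of $\log P$ on $u$ falls in any given closed interval of length one with probability at most $\gamma$. Then
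\begin{equation}
\bra\psi\tau^{-s}\ket\psi\ge\bra\psi P^s\ket\psi\,\big(12\alpha\gamma\tr P\tau\big)^{-s}.
\end{equation}
\end{lemma}

\begin{IEEEproof}
Let $f(z):=\tau^{z/2}P^{z/2}u$. By the Cauchy--Schwarz inequality,
\begin{equation}
\bra\psi\tau^{-s}\ket\psi\,\|f(s)\|^2\ge|\bra\psi P^{s/2}\ket u|^2=\bra\psi P^s\ket\psi .
\end{equation}
Consider the probability density $\beta(t):=p_1(s,t)/s$ and the state
\begin{equation}
\bar u:=\int\beta(t)\,P^{it/2}\proj uP^{-it/2}\,dt .
\end{equation}
Since $\|f(it)\|=1$, \eqref{eq:poisson} and Jensen's inequality give
\begin{equation}
\|f(s)\|^2\le\big(\tr P^{1/2}\tau P^{1/2}\bar u\big)^s\le\big(\|\bar u\|_\infty\tr P\tau\big)^s .
\end{equation}
It remains to show that $\|\bar u\|_\infty\le12\alpha\gamma$.

The Poisson formula for the harmonic function $e^{i\nu y}\sinh\nu x$ shows that
\begin{equation}
\chi(\nu):=\int\beta(t)e^{i\nu t}\,dt=\frac{\sinh s\nu}{s\sinh\nu}.
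\end{equation}
This function is positive and decreasing in $|\nu|$, with $\chi(0)=1$. Fourier inversion gives $\int\chi=2\pi\beta(0)=\frac\pi s\tan\frac{\pi s}2\le\pi^2\alpha/2$.

In an eigenbasis of $\log P$ with eigenvalues $h_j$, the entries of $\bar u$ are $u_ju_l^*\chi(\frac{h_j-h_l}2)$. So $\bar u$ has the same spectrum as the matrix with entries $\chi(\frac{h_j-h_l}2)|u_l|^2$. Grouping the $h_l$ into unit intervals on either side of $h_j$, we bound each row sum of this matrix by
\begin{equation}
2\gamma\sum_{i\ge0}\chi(i/2)\le2\gamma\Big(1+\int\chi\Big)\le12\alpha\gamma .
\end{equation}
The largest row sum bounds the spectral radius.
\end{IEEEproof}

\begin{proposition}\label{prop:many}
Let $\Phi_x:=|\cA_x|^{-1/2}\sum_{c\in\cA_x}\ket c_R\ket c_A$, and let $\omega$ be the output of $\cN^{\otimes n}$ on the input vector
\begin{equation}\label{eq:stair}
\frac1{\sqrt{n+1}}\sum_{j=0}^n\Phi_1^{\otimes j}\otimes\Phi_0^{\otimes(n-j)} .
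\end{equation}
For $\alpha>1$ we have $\Ra(\omega)\ge nr+\frac12\log n-\log\alpha-C$.
\end{proposition}

\begin{IEEEproof}
\emph{Step 1: a witness.} Define the positive operator
\begin{equation}
P:=\sum_xW_xW_x^\dagger+\sum_{a,b}\big(\proj{ab}+\proj{ba}\big)\otimes I .
\end{equation}
The partial transpose fixes the second sum, and maps $W_xW_x^\dagger$ to $\sum_{c,c'\in\cA_x}\ket{cc'}\bra{c'c}\otimes\Pi_{c'}\Pi_c$. Each block row and block column of $T_B(P)$ thus has at most one nonzero block, which is a contraction. Hence $\|T_B(P)\|_\infty\le1$, and
\begin{equation}\label{eq:witness}
\tr P^{\otimes n}\tau\le1\qquad\text{for all }\tau\in\mathrm{PPT}'(R^n\!:\!B^n).
\end{equation}

Let $\psi_{x,e}$ be the image of $\Phi_x$ under the Kraus operator with index $e$. For $G_i$ it is $\sqrt{g_x/(2km_x)}\,W_x\ket i$, which has squared norm $g_x/(2k)$ and $P$-eigenvalue $m_x$. For $F_{abj}$ it is a multiple of $\ket{ab}\ket{v_{bj}}$ if $x=0$ and of $\ket{ba}\ket{v_{bj}}$ if $x=1$. In these cases it has squared norm $(1-g_x)/(8(k+1))$ and $P$-eigenvalue $1$. All the vectors $\psi_{x,e}$ are mutually orthogonal.

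\emph{Step 2: reduction to a classical problem.} For $0\le j\le n$, let $x_i=1$ if $i\le j$ and $x_i=0$ otherwise. For a string $\mathbf e$ of $n$ Kraus indices, put
\begin{equation}
\psi_{j,\mathbf e}:=\frac1{\sqrt{n+1}}\bigotimes_{i=1}^n\psi_{x_i,e_i},\qquad
\psi_{\mathbf e}:=\sum_j\psi_{j,\mathbf e},\qquad\text{so that}\quad\omega=\sum_{\mathbf e}\proj{\psi_{\mathbf e}} .
\end{equation}
The $\psi_{j,\mathbf e}$ are mutually orthogonal eigenvectors of $P^{\otimes n}$. Their eigenvalues are $\exp H(j,\mathbf e)$, where
\begin{equation}
H(j,\mathbf e)=N_n\log2+\epsilon N_j
\end{equation}
and $N_j$ counts the direct indices among $e_1,\dots,e_j$. By \eqref{eq:weights},
\begin{equation}
\exp\big(sH(j,\mathbf e)\big)\,\|\psi_{j,\mathbf e}\|^2=\lambda^np(j,\mathbf e)
\end{equation}
for the following probability distribution $p$. The index $j$ is uniform. Given $j$, the $e_i$ are independent, $e_i$ is direct with probability $w_{x_i}$, and it is uniform within its type. Define
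\begin{equation}
\gamma_{\mathbf e}:=\sup_h\Pr\{h\le H\le h+1\mid\mathbf e\}.
\end{equation}

Take $\tau>0$ in $\mathrm{PPT}'$, and let $\tau_{\mathbf e}$ be its compression to the span of $\{\psi_{j,\mathbf e}\}_j$. By \eqref{eq:witness}, the numbers $\theta_{\mathbf e}:=\tr P^{\otimes n}\tau_{\mathbf e}$ have sum at most one. We pinch onto these subspaces and their common complement, and apply Lemma~\ref{lem:clock} in each subspace. This gives
\begin{equation}
\Qa(\omega\|\tau)\ge\sum_{\mathbf e}\bra{\psi_{\mathbf e}}\tau_{\mathbf e}^{-s}\ket{\psi_{\mathbf e}}^\alpha
\ge\lambda^{n\alpha}\sum_{\mathbf e}p(\mathbf e)\Big(\frac{p(\mathbf e)}{12\alpha\gamma_{\mathbf e}\theta_{\mathbf e}}\Big)^{\alpha-1}.
\end{equation}
Jensen's inequality and $\sum_{\mathbf e}p(\mathbf e)\log(p(\mathbf e)/\theta_{\mathbf e})\ge0$ now yield
\begin{equation}\label{eq:classical}
\Da(\omega\|\tau)\ge nr-\log\big(12\alpha\,\mathbb E\gamma_{\mathbf e}\big).
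\end{equation}

\emph{Step 3: the string $\mathbf e$ says little about $H$.} Let $\mathbb E_0$ denote expectation given $j=0$. Under this law, $L_j:=p(\mathbf e|j)/p(\mathbf e|0)$ is a martingale. It is a product of $j$ independent factors, each with second moment $1+\delta^2/(w_0w_1)\le1+6/n$ by \eqref{eq:delta}. Doob's inequality gives
\begin{equation}\label{eq:doob}
\mathbb E\max_jp(j|\mathbf e)=\frac{\mathbb E_0\max_jL_j}{n+1}\le\frac{2(\mathbb E_0L_n^2)^{1/2}}{n+1}\le\frac Cn .
\end{equation}

Call $\mathbf e$ \emph{good} if any $k$ consecutive positions contain at least $k/8$ direct indices. Since $w_x\ge1/4$, Hoeffding's inequality shows that $\mathbf e$ fails to be good with probability at most $n\exp(-k/32)\le C/\sqrt n$.

The function $H$ is nondecreasing in $j$. For good $\mathbf e$, increasing $j$ by $12k$ increases $H$ by at least $\frac32k\epsilon\ge\frac32\log2>1$. Hence $\gamma_{\mathbf e}\le12k\max_jp(j|\mathbf e)$ for good $\mathbf e$, and $\gamma_{\mathbf e}\le1$ always. With \eqref{eq:doob} we obtain $\mathbb E\gamma_{\mathbf e}\le C/\sqrt n$. Substituting this into \eqref{eq:classical} proves the claim.
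\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:lower}]
For $\alpha>1$, combine Propositions~\ref{prop:one} and~\ref{prop:many} with $n\epsilon^2\le1$. The Appendix extends both propositions to $\alpha=1$.
\end{IEEEproof}

\section{Dimension-Free Weak Subadditivity}\label{sec:upper}

We now show that no channels do better, up to a term $\log\log n$.

\begin{theorem}\label{thm:upper}
For all $\alpha\in[1,\infty)$, $n\ge2$ and channels $\cN_1,\dots,\cN_n$,
\begin{equation}
\Ra(\cN_1\otimes\dots\otimes\cN_n)\le\sum_{i=1}^n\Ra(\cN_i)+\tfrac12\log n+\log\log n+C .
\end{equation}
The same holds with $\Ea$ in place of $\Ra$.
\end{theorem}

We treat both cases together, writing $\Ra$ for the quantity defined by $\mathsf F$. The idea is to describe each channel by operator inequalities, which survive tensor products and entangled inputs. The notation of Section~\ref{sec:lower} is no longer in use.

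\subsection{Free Maps and Certificates}

For $\mathsf F=\mathrm{PPT}'$, call a completely positive map $\cM_{A'\to B}$ \emph{free} if $\|T_B\circ\cM\|_\diamond\le1$. In the separable case, call it free if it is entanglement breaking and trace nonincreasing. A free map sends every state on $RA'$ into $\mathsf F$. Free maps are closed under tensor products and under conjugating the input by a contraction. They are also closed under direct sums $X\mapsto\cM_1(X_{11})+\cM_2(X_{22})$, defined on $A_1'\oplus A_2'$.

Conversely, every $\sigma>0$ in $\mathsf F$ can be written as
\begin{equation}\label{eq:free}
\sigma=\cM_0(\pproj b),\qquad\cM_0\text{ free},\quad b\text{ invertible},\quad\|b\|_2\le1 .
\end{equation}
Indeed, $\Theta:=\tr_B|T_B(\sigma)|$ is positive definite and has trace at most one. Take $b=(\Theta^{1/2})^T$, and let $\cM_0$ have Choi operator $\Theta^{-1/2}\sigma\Theta^{-1/2}$. Then $T_B\circ\cM_0$ is a difference of two completely positive maps whose sum is trace preserving, so its diamond norm is at most one. If $\sigma$ is separable, $\cM_0$ is an entanglement breaking channel.

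Fix $\alpha>1$ and an isometric extension $V:A\to BE$ of $\cN$. A \emph{certificate of rate $r$} consists of
\begin{itemize}
\item a bounded analytic function $V(z):A\to BE$ on the strip, with $V(s)=V$;
\item a free map $\cM_{A'\to B}$;
\item a $C^1$ function $Y(t):A\to A'$ on $\mathbb R$ for which $K:=Y(t)^\dagger Y(t)$ is constant and $L:=\int e^{-2t^2}Y'(t)^\dagger Y'(t)\,dt$ is finite.
\end{itemize}
We require that, for almost every $t$,
\begin{equation}\label{eq:cert}
V(it)^\dagger V(it)\le K,\qquad
\tr_EV(1+it)(\cdot)V(1+it)^\dagger\le_{\rm cp}e^r\cM\big(Y(t)(\cdot)Y(t)^\dagger\big).
\end{equation}
The next proposition provides certificates in which any variation of $Y$ is paid for by a decrease of $K$.

\begin{proposition}\label{prop:cert}
There is an absolute constant $c\in(0,1]$ with the following property. Let $\alpha>1$, $r>\Ra(\cN)$ and $0<\eta\le1/4$. Put $\Lambda:=2\log(1/\eta)$ and $\kappa:=cs/(\alpha\Lambda^2)$. Then $\cN$ has a certificate of rate $r$ with
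\begin{equation}
K+\kappa L\le(1+5\eta s)I .
\end{equation}
\end{proposition}

\begin{IEEEproof}
In the first three steps we fix a state $\rho>0$ on $A$ and construct a certificate with
\begin{equation}\label{eq:rho-cert}
\tr\rho(K+\kappa L)\le1+4\eta s .
\end{equation}

\emph{Step 1: an analytic family.} Let $a:=\rho^{1/2}$. Choose $\sigma>0$ in $\mathsf F$ with $\Da(\cN(\pproj a)\|\sigma)\le r$. Then $X:=(e^r\sigma)^{-s/2}\widehat{Va}$ satisfies $\tr|X|^{2\alpha}\le1$. Using the polar decomposition $X=u|X|$, define $V_0(z)$ by
\begin{equation}
\widehat{V_0(z)a}:=(e^r\sigma)^{z/2}\,u\,|X|^{\alpha(1-z)},
\end{equation}
with powers of $|X|$ taken on its support. This function is bounded and analytic, and $V_0(s)=V$. Moreover $\|V_0(it)a\|_2\le1$ and $\tr_E\pproj{V_0(1+it)a}\le e^r\sigma$. Write $\sigma$ as in \eqref{eq:free} and put $q:=ba^{-1}$. Since $a$ is invertible, the last inequality says that
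\begin{equation}\label{eq:v0}
\tr_EV_0(1+it)(\cdot)V_0(1+it)^\dagger\le_{\rm cp}e^r\cM_0\big(q(\cdot)q^\dagger\big).
\end{equation}

\emph{Step 2: factorization.} Put
\begin{equation}
S(t):=V_0(it)^\dagger V_0(it),\qquad Q:=q^\dagger q+\eta\int\frac{S(t)\,dt}{\cosh\pi t},\qquad w(t):=\frac{s^2+t^2}{1+t^2}.
\end{equation}
Then $\tr\rho S(t)\le1$ and $\tr\rho Q\le1+\eta$. Also $Q>0$ and $s^2\le w\le1$. The Wiener--Masani theorem gives $G$ with
\begin{equation}
G(it)^\dagger G(it)=S(t)+\eta w(t)Q,\qquad G(1+it)^\dagger G(1+it)=Q .
\end{equation}
The function $U(z):=Q^{1/2}G(z)^{-1}$ is unitary almost everywhere on $\operatorname{Re}z=1$. For $1<\operatorname{Re}z<2$, set $U(z):=(U(2-\bar z)^{-1})^\dagger$. The two halves are bounded and have the same boundary values on $\operatorname{Re}z=1$. By Morera's theorem, $U$ is analytic on $0<\operatorname{Re}z<2$. Define
\begin{equation}
V(z):=V_0(z)G(z)^{-1}G(s),\qquad Y(t):=U(1+it)G(s),\qquad
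\cM:=\cM_0\big(qQ^{-1/2}(\cdot)Q^{-1/2}q^\dagger\big).
\end{equation}
The map $\cM$ is free because $qQ^{-1/2}$ is a contraction. We have $K=G(s)^\dagger G(s)$. The conditions \eqref{eq:cert} follow from $S(t)\le G(it)^\dagger G(it)$ and \eqref{eq:v0}.

The terms containing $\eta$ ensure the dimension-free bound
\begin{equation}\label{eq:ubound}
\|U(z)\|_\infty\le3\eta^{-1/2}e^{\pi|\operatorname{Im}z|/2}\qquad\text{for }|\operatorname{Re}z-1|\le\tfrac12 .
\end{equation}
To prove it, let $z=x+iy$ with $\frac12\le x<1$. The function $\frac{s+z}{1+z}U(z)$ has norm at most $\eta^{-1/2}$ on both boundary lines, and hence on the strip. This gives $\|U(z)\|_\infty\le3\eta^{-1/2}$. Next, $p_0(z,t)\le e^{\pi|y|}/(2\cosh\pi t)$. For a unit vector $v$, \eqref{eq:poisson} and the definition of $Q$ therefore give
\begin{equation}
\|U(z)^{-1}v\|^2\le1+\int p_0(z,t)\bra vQ^{-1/2}S(t)Q^{-1/2}\ket v\,dt\le1+\frac{e^{\pi|y|}}{2\eta}.
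\end{equation}
By reflection, this proves \eqref{eq:ubound} for $\operatorname{Re}z>1$.

\emph{Step 3: the derivative of $Y$.} The density $p_0(s,t)$ is at most the half-plane Poisson kernel $s/(\pi(s^2+t^2))$. Hence $\int p_0(s,t)w(t)\,dt\le s$, and
\begin{equation}
\int\|Ga\|_2^2\,d\mu_s\le(1-s)+\eta s(1+\eta)+s(1+\eta)\le1+3\eta s .
\end{equation}
By \eqref{eq:poisson}, the left side equals $\|G(s)a\|_2^2+\int\|(G-G(s))a\|_2^2\,d\mu_s$. Put
\begin{equation}
f(t):=e^{-t^2/2}\big(Y(t)-Q^{1/2}\big)a .
\end{equation}
For almost every real $t$ we have $Y(t)-Q^{1/2}=U(1+it)(G(s)-G(1+it))$. Also $\sin\pi s\ge2s/\alpha$, so $p_1(s,t)\ge c_0(s/\alpha)e^{-t^2}$ for an absolute $c_0\in(0,1]$. Keeping only the line $\operatorname{Re}z=1$ in the variance term, we find
\begin{equation}\label{eq:variance}
\tr\rho K+\frac{c_0s}\alpha\int\|f\|_2^2\,dt\le1+3\eta s .
\end{equation}

In particular $\|G(s)a\|_2^2\le2$. So by \eqref{eq:ubound}, $f$ is analytic on a neighborhood of $|\operatorname{Im}t|\le\frac12$, and on that set $\|f(t)\|_2\le C\eta^{-1/2}e^{-(\operatorname{Re}t)^2/4}$. Let $\tilde f$ be its unitary Fourier transform. A contour shift and Plancherel's theorem give
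\begin{equation}
\int e^{|\nu|}\|\tilde f(\nu)\|_2^2\,d\nu\le\sum_\pm\int\|f(t\pm i/2)\|_2^2\,dt\le C/\eta .
\end{equation}
Since $\Lambda\ge2$ and $e^{-\Lambda}=\eta^2$, we have $\nu^2\le\Lambda^2(1+\eta^2e^{|\nu|})$ for all $\nu$. Therefore $\int\|f'\|_2^2\le\Lambda^2(\int\|f\|_2^2+C\eta)$. Finally, $e^{-t^2}Y'(t)a=e^{-t^2/2}(f'+tf)$, which yields
\begin{equation}
\tr\rho L\le C_1\Lambda^2\Big(\int\|f\|_2^2\,dt+\eta\Big)
\end{equation}
for an absolute $C_1\ge1$. With $c:=c_0/C_1$, this and \eqref{eq:variance} give \eqref{eq:rho-cert}.

\emph{Step 4: removing the dependence on $\rho$.} Take two certificates of rate $r$ and weights $\theta_1,\theta_2\ge0$ with sum one. Form $\theta_1V_1(z)+\theta_2V_2(z)$, the direct sum of the free maps, and the column with entries $\sqrt{\theta_j}\,Y_j(t)$. Since $X\mapsto X^\dagger X$ and $v\mapsto\proj v$ are operator convex, this is again a certificate. Its $K$ and $L$ are the corresponding averages.

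The attainable operators $K+\kappa L$ thus form a convex set of positive operators. Suppose that none is at most $(1+5\eta s)I$. A separating hyperplane then gives a state $\rho_0$ with $\tr\rho_0(K+\kappa L)\ge1+5\eta s$ for every certificate. Mixing $\rho_0$ with a small amount of the fully mixed state contradicts \eqref{eq:rho-cert}.
\end{IEEEproof}

\subsection{Tensor Products}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:upper}]
Let $\alpha>1$; the case $\alpha=1$ is in the Appendix. Apply Proposition~\ref{prop:cert} to each $\cN_i$, with $r_i>\Ra(\cN_i)$ and $\eta=1/(2n)$. The tensor products $V(z)$, $\cM$ and $Y(t)$ form a certificate of rate $r:=\sum_ir_i$ for the product channel. By the product rule and the Cauchy--Schwarz inequality,
\begin{equation}
K=\bigotimes_iK_i,\qquad L\le n\sum_iL_i\otimes\bigotimes_{j\ne i}K_j .
\end{equation}
Hence $K+\frac\kappa nL\le\bigotimes_i(K_i+\kappa L_i)\le e^{3s}I$.

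Fix a pure input $\kket a$ to the product channel, with output $\omega$. Put $k:=\tr a^\dagger Ka$ and $l:=\tr a^\dagger La$. We have $k>0$, since otherwise $V(it)a=0$ and so $Va=0$. With $u:=\kappa l/(snk)$, the last inequality gives
\begin{equation}\label{eq:budget}
k(1+su)\le e^{3s}.
\end{equation}

The certificate supplies a different comparison operator for each $t$. We dominate them all by a single one. Put
\begin{equation}
g(t):=\frac{e^{-t^2}}{1-i\alpha t},\qquad v(t):=g(t)\kket{Y(t)a},\qquad
\xi:=\frac12\int\big(\theta\proj v+\theta^{-1}\proj{v'}\big)\,dt,
\end{equation}
where $\theta>0$. A scalar $C^1$ function $\varphi$ that vanishes at infinity satisfies $|\varphi(t)|^2\le\int|\varphi\varphi'|$. Applying this to the inner product of $v$ with an arbitrary vector shows that $\proj{v(t)}\le\xi$ for all $t$.

Since $\int|g|^2\le\pi/\alpha$ and $\int|g'|^2\le C\alpha$, we have $\int\|v\|^2\le\pi k/\alpha$ and $\int\|v'\|^2\le C\alpha k+2l$. Optimizing $\theta$ gives
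\begin{equation}\label{eq:xi}
\tr\xi\le Ck\sqrt{1+\frac l{\alpha k}}=Ck\sqrt{1+\frac{n\Lambda^2u}c}\le Ck\Lambda\sqrt{n(1+u)} .
\end{equation}

For $\delta>0$, let $\tau:=36e^r\cM(\xi)+\delta\pi_{RB}$, where $\pi_{RB}$ is fully mixed. Then $\tau/(36e^r\tr\xi+\delta)$ lies in $\mathsf F$. Consider
\begin{equation}
F(z):=h(z)\,\tau^{-z/2}\,\widehat{V(z)a},\qquad h(z):=\frac{2e^{z^2-sz}}{1+\alpha(1-z)} .
\end{equation}
We have $h(s)=1$, $|h(it)|\le1$ and $|h(1+it)|\le6|g(t)|$. So \eqref{eq:cert} gives $\|F(it)\|_2^2\le k$ and $\|F(1+it)\|_\infty\le1$. By \eqref{eq:three},
\begin{equation}
\Da(\omega\|\tau)=\frac1s\log\|F(s)\|_{2\alpha}^2\le\frac{1-s}s\log k .
\end{equation}
Rescale $\tau$, let $\delta\to0$, and use \eqref{eq:xi}. This yields
\begin{equation}
\Ra(\omega)\le r+\tfrac12\log n+\log\Lambda+C+\frac1s\log k+\tfrac12\log(1+u).
\end{equation}
By \eqref{eq:budget} and $1+su\ge(1+u)^s$, the last two terms add up to at most $3$. Since $\Lambda=2\log(2n)$, the theorem follows on letting $r_i\downarrow\Ra(\cN_i)$.
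\end{IEEEproof}

\section{Consequences for the Strong Converse Bounds}\label{sec:cons}

Theorem~8 of \cite{TWW} gives the strong converse rate $R^\infty(\cM):=\inf_\ell\frac1\ell R(\cM^{\otimes\ell})$ for a channel $\cM$. Our example shows that this regularization can matter by any amount.

\begin{corollary}
For every $n$ there is a channel $\cM$ with $|A|=6^n$ and
\begin{equation}
R(\cM)-R^\infty(\cM)\ge\tfrac12\log\log|A|-C .
\end{equation}
Moreover, for every $\alpha\in[1,\infty)$, the supremum of $\Ra(\cM^{\otimes2})-2\Ra(\cM)$ over all channels is strictly positive and at most $C$.
\end{corollary}

\begin{IEEEproof}
Take $\cM=\cN^{\otimes n}$, with $\cN$ from Theorem~\ref{thm:lower} at $\alpha=1$. Theorem~\ref{thm:upper} gives $R^\infty(\cM)\le nR(\cN)$, which proves the first claim. For the second, apply Theorem~\ref{thm:lower} with $n$ a sufficiently large power of two. The excess is positive, so one of the channels $\cN^{\otimes2^j}$ violates two-copy subadditivity. The upper bound is Theorem~\ref{thm:upper} with $n=2$.
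\end{IEEEproof}

In the proof of \cite[Proposition~9]{TWW}, inequality \eqref{eq:tww} produces a prefactor $n^{|A|^2}$ in the fidelity bound. By Theorem~\ref{thm:lower}, no general bound on the excess can reduce this below order $n^{s/2}$. The prefactor disappears, however, if we apply the certificates directly to a code.

\begin{corollary}
Consider an entanglement generation code of size $M$ for $\cN_1\otimes\dots\otimes\cN_n$, with classical pre- and post-processing as in \cite{TWW}. For all $\alpha>1$, its fidelity satisfies
\begin{equation}
F\le\exp\Big[-\frac{\alpha-1}\alpha\Big(\log M-\sum_i\Ra(\cN_i)\Big)\Big].
\end{equation}
\end{corollary}

\begin{IEEEproof}
By linearity we may assume that the sender uses a pure input $\kket a$, and absorb the receiver's initial state into the decoder. Then $F=\tr\Omega\omega$, where $\omega$ is the channel output and $0\le\Omega\le I$. Since the decoder is LOCC, $\tr\Omega\tau\le1/M$ on $\mathrm{PPT}'$ \cite[Lemma~1]{TWW}.

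Take a product of certificates from Proposition~\ref{prop:cert}, now with arbitrary $\eta$, and define $r$ and $k$ as before. For $f(z):=\Omega^{1/2}\kket{V(z)a}$, the conditions \eqref{eq:cert} give $\|f(it)\|^2\le k$ and $\|f(1+it)\|^2\le ke^r/M$. By \eqref{eq:poisson},
\begin{equation}
F=\|f(s)\|^2\le k(e^r/M)^s\le(1+5\eta s)^n(e^r/M)^s .
\end{equation}
Let $\eta\to0$ and $r_i\downarrow\Ra(\cN_i)$.
\end{IEEEproof}

\section{Conclusion}

Neither the Rains information nor the relative entropy of entanglement of a channel is subadditive. At every fixed order $\alpha\in[1,\infty)$, the worst-case excess over $n$ uses is $(\frac12+o(1))\log n$, and six input dimensions suffice to attain it.

Three questions remain. Our channels depend on $n$, and their output dimension grows. Can the excess be unbounded for one fixed channel, or with both dimensions fixed? Is the term $\log\log n$ in Theorem~\ref{thm:upper} necessary? It enters only through the frequency cutoff $\Lambda$. Finally, is a qubit input enough for a logarithmic excess?

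\appendix[The Case $\alpha=1$]

For Theorem~\ref{thm:lower}, fix $n$. Write $\cN_s$ and $r_s$ for the channel and rate of Section~\ref{sec:lower}; both are continuous at $s=0$. For a fixed input, let $\omega_s$ be the output of $\cN_s$. The function $\widetilde E_1$ is lower semicontinuous, being the minimum of a jointly lower semicontinuous function over a compact set. Hence
\begin{equation}
\widetilde E_1(\omega_0)\le\liminf_{s\downarrow0}\widetilde E_1(\omega_s)\le\liminf_{s\downarrow0}\Ea(\omega_s)\le r_0+\epsilon^2/4 ,
\end{equation}
which extends Proposition~\ref{prop:one}.

Now let $\omega_s$ be the output of $\cN_s^{\otimes n}$ on \eqref{eq:stair}. For fixed $\tau>0$ in $\mathrm{PPT}'$ and fixed $\alpha'>1$,
\begin{equation}
\widetilde D_{\alpha'}(\omega_0\|\tau)=\lim_{s\downarrow0}\widetilde D_{\alpha'}(\omega_s\|\tau)
\ge\limsup_{s\downarrow0}\Da(\omega_s\|\tau)\ge nr_0+\tfrac12\log n-C .
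\end{equation}
Letting $\alpha'\downarrow1$ extends Proposition~\ref{prop:many}.

For Theorem~\ref{thm:upper}, bound the left side at order one by its value at order $\alpha>1$, and let $\alpha\downarrow1$. The constant does not depend on $\alpha$, and $\Ra(\cN_i)\to R(\cN_i)$ by \cite[Lemma~3]{TWW}. The proof of that lemma uses only that $\mathsf F$ is a convex set of subnormalized states containing the fully mixed state, so it covers $\Ea$ as well.

\end{document}
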